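\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\hTr}{\widehat{\operatorname{Tr}}\,}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ZB}{Z_{\mathrm B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Exactness of the Cavity Method beyond Uniqueness:\\ Weakly Coupled Spin Systems on Graphs with Negligible Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pairwise spin systems with arbitrary external fields on $n$-vertex graphs of any degree and girth. Spins take finitely many values in the unit ball. If the squared couplings at each vertex sum to at most $1/6$, we prove that the maximum of the Bethe functional equals $\log Z+o(n)$ whenever certain signed sums over short loops are $o(n)$. The loop condition holds on all graphs of growing girth, and on all graphs whose couplings tend to zero and have random signs. Neither Gibbs uniqueness nor convexity is needed. For coupling matrices of bounded norm, the condition is also necessary for exactness over all spin spaces, fields and higher temperatures. Under the loop condition, the Bethe value remains an asymptotic lower bound up to the Kesten--Stigum threshold, and this is sharp.
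\end{abstract}

The cavity method predicts the free energy of a graphical model by maximizing the Bethe functional, whose stationary points are the fixed points of belief propagation (BP) \cite{YFW}. On a tree the prediction is correct. Bayati, Borgs, Chayes and Zecchina \cite{BBCZ} showed that at zero temperature the method can also be correct on graphs full of short cycles. For weighted $\mathrm b$-matchings, BP finds the optimum as soon as the linear programming (LP) relaxation has no fractional optimum. Their proof compares the graph with its computation tree. At positive temperature the LP acquires an entropy term and becomes the Bethe variational problem. The corresponding question is on which weighted graphs this problem has the right value.

In this paper we study that question for pairwise models with soft interactions. Let $\beta_{ij}$ be the strength of the coupling on the edge $\{i,j\}$, and suppose that $\sum_j\beta_{ij}^2\le1/6$ at every vertex $i$. Call a closed walk a \emph{loop} if it does not close up in the computation tree. We show that the Bethe value is correct up to $o(n)$, for all external fields at once, provided that the signed weight of the loops of each fixed length is $o(n)$ under every bounded reweighting of the vertices.

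On a graph of degree $\Delta$ this allows couplings of order $1/\sqrt\Delta$, the scale of the spin glass transition, whereas uniqueness on the tree is lost at order $1/\Delta$. For instance, the Ising antiferromagnet with $\Delta\ge9$ and $\beta_{ij}=1/\sqrt{6\Delta}$ is covered. Its cavity equations can have several solutions, its partition function is hard to approximate on $\Delta$-regular graphs \cite{SS}, and its free energy on bipartite graphs of large girth differs from that on random regular graphs. So no formula that depends only on the computation trees can be correct. The global maximum of the Bethe functional is correct nevertheless.

Earlier exactness results on deterministic sparse graphs use uniqueness on the tree \cite{TJ,DMS} or a special structure. Examples are ferromagnets \cite{DM}, bipartite two-spin systems \cite{SS}, matchings and related constraints \cite{BN,Sal}, and permanents \cite{DJ}. For attractive binary models the Bethe value is always a lower bound \cite{Ruo}. On random graphs there is a general theory \cite{CP}, which relies on the randomness of the graph. On dense graphs the naive mean-field formula is exact when $\sum_{i,j}\beta_{ij}^2=o(n)$ \cite{BM,JKR,Eld}, but in our range it can err by order $n$. For the Sherrington--Kirkpatrick model the Bethe functional reduces to the Thouless--Anderson--Palmer functional, which has been justified using the Gaussian disorder \cite{ChP,CPS}. Finally, the loop series of \cite{CC} expresses the error of a BP fixed point exactly, as a sum of exponentially many signed terms.

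Our contributions are the following.
\begin{enumerate}
\item When $\sum_j\beta_{ij}^2\le1/6$, one deterministic inequality bounds the error of the cavity method on every graph in terms of loop sums (Theorem~\ref{thm:main}). Its constants depend on neither the degrees nor the fields. It applies to graphs of large girth, with an error per vertex that is exponentially small in the girth. It also applies to mean-field models and to spin glasses with small couplings on any graph.
\item The lower bound on $\log Z$ holds up to the Kesten--Stigum threshold and fails beyond it (Theorem~\ref{thm:lower}). Below this threshold, the Bethe value of any graph is therefore the free energy of its typical large covers.
\item For coupling matrices of bounded norm the loop condition is necessary, if exactness is required for all spin spaces, fields and higher temperatures (Theorem~\ref{thm:converse}).
\end{enumerate}
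The proofs rest on a maximum principle for the difference between the true free energy and the Bethe functional, viewed as functions of the marginals. The results concern the maximum of the Bethe functional. We do not claim that the BP iteration finds it, and hard constraints are not covered.

\medskip
Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, and let $N(i)$ be the set of neighbors of $i$. The \emph{spin space} $\X$ is a set of $q$ points in the closed unit ball of $\R^d$. Each edge carries a nonzero real $d\times d$ matrix $J_{ij}=J_{ji}^T$. We write $J$ for the symmetric $nd\times nd$ matrix with these blocks and zeros elsewhere, and $\beta_{ij}=\|J_{ij}\|$ for the operator norm of a block. Given fields $h_i:\X\to\R$, the partition function is
\[
Z(h)=\sum_{\sigma\in\X^V}\exp\Big(\tfrac12\sigma^TJ\sigma+\sum_ih_i(\sigma_i)\Big).
\]
The Ising model is the case $\X=\{\pm1\}$. Taking for $\X$ the standard basis of $\R^q$ gives every pairwise model with $q$ states and positive weights. We measure the couplings by
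\[
S=\max_i\sum_{j\in N(i)}\beta_{ij}^2,\qquad
\kappa=\max_{i,\ j\in N(i)}\ \sum_{l\in N(i)\setminus\{j\}}\tanh^2\beta_{il}.
\]
Note that $\kappa\le S$. On a $\Delta$-regular graph with all $\beta_{ij}=\beta$, the condition $\kappa<1$ is the Kesten--Stigum condition $(\Delta-1)\tanh^2\beta<1$.

\head{Bethe Variational Problem.}
Let $\cP$ be the polytope of families $b=(b_i)_{i\in V}$ of probability distributions on $\X$. Let $m_i\in\R^d$ be the mean of $b_i$, and let $H(b)=\sum_iH(b_i)$ be the sum of the Shannon entropies. The Bethe functional is
\[
\Phi(b)=H(b)+\sum_{\{i,j\}\in E}\ \max_{b_{ij}}\Big\{\E_{b_{ij}}[x^TJ_{ij}y]-\KL(b_{ij}\,\|\,b_i\otimes b_j)\Big\},
\]
where $b_{ij}$ ranges over the laws of pairs $(x,y)$ with marginals $b_i$ and $b_j$. The prediction of the cavity method is
\[
\log\ZB(h)=\max_{b\in\cP}\{\Phi(b)+\langle h,b\rangle\}.
\]
Without the terms $H$ and $\KL$ this is the usual LP relaxation of the ground state problem. Along a sequence of models with a fixed spin space, we call the cavity method \emph{exact} if $\frac1n\sup_h|\log Z(h)-\log\ZB(h)|\to0$.

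\head{Computation Tree and Loops.}
The computation tree $T_i$ has one node for each non-backtracking walk from $i$, labeled by the last vertex of the walk. Its root is the walk of length zero, and we do not truncate its depth. Let $X$ be a block matrix supported on the diagonal and the edges of $G$. Copying blocks according to the labels gives an operator $\widehat X$ on square-summable vectors indexed by $T_i$. If $Y$ is a product of such operators, or a continuous function of a symmetric one, we let $\hTr Y$ be the sum over $i\in V$ of the trace of the root block of $Y$ on $T_i$.

A closed walk $(i_0,i_1,\dots,i_k=i_0)$ in $G$ is a \emph{loop} if its lift from the root of $T_{i_0}$ is not closed. Equivalently, erasing backtracks does not reduce it to a point. Rotations and reversals of a loop are loops, and the edges of a loop contain a cycle. For block diagonal matrices $D_1,\dots,D_k$ with $d\times d$ blocks $D_s(i)$, expanding the traces gives
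\begin{equation}\label{eq:loops}
\Tr(JD_1\cdots JD_k)-\hTr(\widehat J\widehat D_1\cdots\widehat J\widehat D_k)
=\sum_{\text{loops}}\Tr\big(J_{i_0i_1}D_1(i_1)\cdots J_{i_{k-1}i_k}D_k(i_k)\big).
\end{equation}

\begin{definition}
Let $\ep_k=\ep_k(J)$ be $1/n$ times the largest absolute value of \eqref{eq:loops} over $\|D_1\|,\dots,\|D_k\|\le1$, and put $\ep_0=0$. A sequence of coupling matrices has \emph{negligible loops} if $\ep_k\to0$ for each fixed $k$.
\end{definition}

The sum in \eqref{eq:loops} is signed, so the condition allows many short cycles. The following examples are verified at the end of the paper.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] If $G$ has girth greater than $k$, then $\ep_k=0$. A sequence with bounded degrees, bounded couplings and $o(n)$ cycles of each fixed length has negligible loops.
\item[(b)] A sequence with $\|J\|=O(1)$ and $\Tr J^2=o(n)$ has negligible loops.
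\item[(c)] Take any sequence with $S=O(1)$ and $\max\beta_{ij}\to0$, and multiply the coupling of each edge by an independent uniform sign. Then $\E\ep_k\to0$ for each $k$.
\end{enumerate}
\end{proposition}

\head{Main Results.}
The first theorem bounds the error of the cavity method by the loop sums.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $q$ and $d$, with the following property. If $S\le1/6$, then for all fields $h$ and all $k\ge2$,
\[
|\log Z(h)-\log\ZB(h)|\le Cn\Big(e^{-ck}+C^k\max_{j\le k}\ep_j\Big).
\]
In particular, the cavity method is exact along every sequence with $S\le1/6$ and negligible loops.
\end{theorem}

Together with Proposition~\ref{prop:examples}(c), this covers spin glasses with couplings $\pm1/\sqrt{6\Delta}$ on any graphs of degree $\Delta\to\infty$, such as hypercubes and tori of growing dimension. The fields may be chosen after the signs are revealed. One half of the theorem holds in a larger range.

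\begin{theorem}\label{thm:lower}
Let $S_0<\infty$ and $\kappa_0<1$. There are $c,C>0$, depending only on $q,d,S_0,\kappa_0$, with the following property. If $S\le S_0$ and $\kappa\le\kappa_0$, then for all fields $h$ and all $k\ge2$,
\[
\log Z(h)\ge\log\ZB(h)-Cn\Big(e^{-ck}+C^k\max_{j\le k}\ep_j\Big).
\]
\end{theorem}

The threshold $\kappa=1$ is sharp for every degree $\Delta\ge3$. Consider the Ising model with all $J_{ij}=-\beta$ and $h=0$ on a random $\Delta$-regular graph. If $(\Delta-1)\tanh^2\beta>1$, it is proved in \cite{CLMS} that
\[
\limsup_{n\to\infty}\tfrac1n\E\log Z<\log2+\tfrac\Delta2\log\cosh\beta .
\]
The right side is $\Phi(b)/n$ at the uniform marginals, and these graphs have negligible loops. Letting $\Delta\to\infty$ shows that $1/6$ in Theorem~\ref{thm:main} cannot be replaced by any number above $1$. We do not know whether the upper bound on $\log Z$ holds for all $S<1$.

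The argument goes as follows. In suitable coordinates, the inverse Hessian of the true free energy is a correlation matrix, so its trace equals the dimension. The Bethe functional satisfies the same identity on the computation tree, and nearly satisfies it on $G$ when loops are negligible. After a small perturbation, the difference of the two functions can therefore have its maximum only on a face of $\cP$ of low dimension. There almost all spins are frozen and the two functions are close. The upper bound needs one more step, because $\Phi$ is not concave.

Until the end of the proof of Theorem~\ref{thm:main} we assume $S\le S_0$ and $\kappa\le\kappa_0<1$. Constants, including those in $O(\cdot)$, depend only on $q,d,S_0,\kappa_0$.

\head{Second-Order Conditions.}
Each $b\in\cP$ lies in the relative interior of a unique face. We write the directions along this face as $\dot b_i=\sqrt{b_i}\,g_i$, where $g_i$ belongs to
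\[
\cH_i=\{g\in\R^{\operatorname{supp}b_i}:\ g\perp\sqrt{b_i}\}.
\]
The face has dimension $\nu=\nu(b)=\sum_i\dim\cH_i$, and at most $\nu$ of the $b_i$ are not point masses. All Hessians at $b$ are taken along the face and written in the linear coordinates $g$. For example, $-\nabla^2H=I$.

For a function $U$ on $\X^V$, define
\[
\Lambda_U(b)=\max\{\E_\mu U+H(\mu):\ \mu\text{ has one-site marginals }b\}.
\]
We use the following standard facts on exponential families; see \cite[Chapter 3]{WJ}. The function $\Lambda_U$ is concave and continuous on $\cP$, and
\begin{equation}\label{eq:gibbs}
\log\sum_\sigma e^{U(\sigma)+\sum_ih_i(\sigma_i)}=\max_{b\in\cP}\{\Lambda_U(b)+\langle h,b\rangle\}.
\end{equation}
On the relative interior of a face, $\Lambda_U$ is smooth. The maximizing $\mu$ is proportional to $e^{U+\sum_i\alpha_i(\sigma_i)}$ on the product of the supports, for some fields $\alpha_i$, and $-\nabla^2\Lambda_U$ is the inverse of the covariance of the one-site statistics under $\mu$. In our coordinates this reads $-\nabla^2\Lambda_U=K^{-1}$, where $K\succ0$ has blocks
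\begin{equation}\label{eq:K}
K_{ii}=I,\qquad K_{ij}(x,y)=\frac{\mu(\sigma_i=x,\sigma_j=y)-b_i(x)b_j(y)}{\sqrt{b_i(x)b_j(y)}}.
\qquad\text{Hence }\Tr K=\nu .
\end{equation}
We write $\Lambda$ for $\Lambda_U$ with $U(\sigma)=\frac12\sigma^TJ\sigma$.

The same facts apply to a single edge. The optimal $b_{ij}$ is $b_i(x)b_j(y)r(x,y)$, where $\log r(x,y)=x^TJ_{ij}y+\alpha(x)+\alpha'(y)$. Let $R_{ij}=R_{ji}^T:\cH_j\to\cH_i$ have kernel $\sqrt{b_i(x)b_j(y)}\,(r(x,y)-1)$. Then $\Phi$ is continuous on $\cP$ and smooth inside each face, and
\begin{equation}\label{eq:B}
B:=-\nabla^2\Phi=I+\sum_{\{i,j\}\in E}\left[\begin{pmatrix}I&R_{ij}\\R_{ji}&I\end{pmatrix}^{-1}-I\right],
\end{equation}
where each summand acts on $\cH_i\oplus\cH_j$.

Let $A_ig=\sum_x\sqrt{b_i(x)}\,g(x)\,x$ be the change of $m_i$ in the direction $g\in\cH_i$, and let $A=\bigoplus_iA_i$. The matrix $A_iA_i^T$ is the covariance of $b_i$, so $\|A_i\|^2\le1-|m_i|^2$.

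\begin{lemma}\label{lem:edge}
The following hold at every $b\in\cP$.
\begin{enumerate}
\item[(a)] $\|R_{ij}\|\le\tanh\beta_{ij}$.
\item[(b)] $R_{ij}=A_i^TJ_{ij}A_j+R'_{ij}$, where
\[
2|g_i^TR'_{ij}g_j|\le\beta_{ij}^2\big[(1+|m_i|)|g_i|^2+(1+|m_j|)|g_j|^2\big].
\]
\item[(c)] $0\le\Phi(b)-H(b)-\frac12m^TJm\le S\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_x(y)=b_j(y)r(x,y)$ be the conditional law of $y$ given $x$. Then $p_x(y)\propto p_{x'}(y)e^{\langle w,y\rangle}$ with $w=J_{ij}^T(x-x')$.

(a) The function $\log(p_x/p_{x'})$ has oscillation at most $2|w|\le4\beta_{ij}$. Under this constraint the total variation distance is largest when the likelihood ratio takes the two values $e^{\pm2\beta_{ij}}$, and it is then $\tanh\beta_{ij}$. So conditional expectation given $x$ contracts the oscillation of a function by $\tanh\beta_{ij}$, and so does conditional expectation given $y$. If $R_{ij}\ne0$, then $\|R_{ij}\|^2$ is an eigenvalue of the composition of these two maps, with a nonconstant eigenfunction. This proves (a).

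(b) Put $\rho=r-1-\log r\ge0$. We have $\sum_yb_j(y)r(x,y)=1$ and $b_j=\E_{x'\sim b_i}p_{x'}$. Convexity of relative entropy and Hoeffding's lemma give, for each $x$,
\begin{equation}\label{eq:rho}
\sum_yb_j(y)\rho(x,y)=\KL(b_j\|p_x)\le\E_{x'}\KL(p_{x'}\|p_x)\le\tfrac12\beta_{ij}^2\,\E_{x'}|x-x'|^2\le\beta_{ij}^2(1+|m_i|).
\end{equation}
The same holds with $i$ and $j$ exchanged. The functions $f_i=g_i/\sqrt{b_i}$ have mean zero. With expectations under $b_i\otimes b_j$, we therefore have
\[
g_i^TR_{ij}g_j=\E[f_if_j\log r]+\E[f_if_j\rho]=(A_ig_i)^TJ_{ij}(A_jg_j)+\E[f_if_j\rho].
\]
Now use $2|f_if_j|\le f_i^2+f_j^2$ and \eqref{eq:rho}.

(c) The term of the edge $\{i,j\}$ in $\Phi$ equals $-\E\alpha-\E\alpha'=m_i^TJ_{ij}m_j+\E\rho$. Here $0\le\E\rho\le2\beta_{ij}^2$, and $\rho=0$ if $b_i$ or $b_j$ is a point mass. Summing over the edges gives (c).
\end{proof}

Inverting the $2\times2$ block matrices in \eqref{eq:B} and using (a) and (b), we obtain
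\begin{equation}\label{eq:blocks}
B_{ii}=I+O(S),\qquad B_{ij}=-R_{ij}(I-R_{ji}R_{ij})^{-1}=-A_i^TJ_{ij}A_j+O(\beta_{ij}^2).
\end{equation}

\head{Analysis of the Hessian via the Computation Tree.}
On the tree, $B$ satisfies the trace identity \eqref{eq:K} exactly.

\begin{lemma}\label{lem:tree}
There are constants $0<\lambda\le1\le M$ such that, for every $b\in\cP$, the spectrum of $\widehat B$ lies in $[\lambda,M]$ and $\hTr\widehat B^{-1}=\nu$. Moreover, every coupling matrix satisfies $\|\widehat J\|\le2\sqrt S$.
\end{lemma}

\begin{proof}
Work on $T_i$, with root $o$, and let $v^-$ be the parent of a node $v$. Define $P$ by $(Pg)_o=0$ and $(Pg)_v=R_{vv^-}g_{v^-}$. Let $\Omega$ be block diagonal, with $\Omega_o=I$ and $\Omega_v=I-R_{vv^-}R_{v^-v}$. By the Schur complement formula, the summand of \eqref{eq:B} for the edge $\{v^-,v\}$ is the quadratic form
\[
(g_v-R_{vv^-}g_{v^-})^T\Omega_v^{-1}(g_v-R_{vv^-}g_{v^-})-|g_v|^2 .
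\]
Hence $\widehat B=(I-P)^T\Omega^{-1}(I-P)$. Lemma~\ref{lem:edge}(a) gives $I\preceq\Omega^{-1}\preceq\cosh^2(\sqrt{S_0})\,I$.

Each node has at most one ancestor $s$ generations above it. The products of $\tanh^2\beta$ along the descending paths of length $s\ge1$ from a given node sum to at most $S\kappa^{s-1}$. Therefore $\|P^s\|^2\le S\kappa^{s-1}$. So $I-P$ and its inverse have bounded norm, which gives $\lambda$ and $M$.

The root has no parent, so the root row of $(I-P)^{-1}$ is $(I,0,0,\dots)$. The root block of $\widehat B^{-1}=(I-P)^{-1}\Omega(I-P)^{-T}$ is thus the identity of $\cH_i$. Summing over $i$ gives $\nu$.

Finally, $\widehat J=P_0+P_0^T$, where $P_0$ is defined like $P$ with $J$ in place of $R$, and $\|P_0\|^2\le S$.
\end{proof}

On $G$ itself $B$ may have negative eigenvalues, so we truncate the inverse. Put
\[
\delta=\min(\lambda/2,\,1/250),\qquad f(x)=1/\max(x,\delta).
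\]
Fix $k\ge2$, let $\ell=\lfloor k/2\rfloor$, and put
\[
\gamma=C_1\Big(e^{-c_1k}+C_1^k\max_{j\le k}\ep_j\Big),
\]
where the constant $c_1>0$ is small enough and $C_1$ is large enough.

\begin{lemma}\label{lem:trace}
Let $b\in\cP$.
\begin{enumerate}
\item[(a)] For $M'\ge1$, split $I-B/M'$ into its block diagonal part $X_0$ and the remainder $X_1$. Let $Y$ be a product of $j$ factors from $\{X_0,X_1\}$, of which $s$ equal $X_1$, and let $\widehat Y$ be the product of their lifts. Then $|\Tr Y-\hTr\widehat Y|\le O(1)^j\,n\,\ep_s$.
\item[(b)] $|\Tr f(B)-\nu|\le\gamma n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use Grothendieck's inequality in the following form \cite{Pis}. If $W_{ij}=\langle u_i,u'_j\rangle$ for vectors of norm at most $1$, then $W/2$ is a convex combination of matrices $(a_ia'_j)$ with $a,a'\in\{\pm1\}^V$.

Choose orthonormal bases of the $\cH_i$, and pad all blocks with zeros to size $q$. By \eqref{eq:blocks}, $M'(X_1)_{ij}=A_i^TJ_{ij}A_j+F_{ij}$ with $F_{ij}=O(\beta_{ij}^2)$. The entry $(x,y)$ of this block is
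\[
\sum_{\alpha,\alpha'=1}^dJ_{ij}(\alpha,\alpha')\,W_{ij},\qquad
W_{ij}=A_i(\alpha,x)A_j(\alpha',y)+\frac{J_{ij}(\alpha,\alpha')F_{ij}(x,y)}{\Tr(J_{ij}J_{ij}^T)}.
\]
Here $W$ depends on $\alpha,\alpha',x,y$, and the fraction is set to $0$ when $\{i,j\}\notin E$. The fraction is $O(\beta_{ij})$, so it defines a matrix whose rows have bounded Euclidean norm. Each entry of that matrix is the inner product of a row with a standard basis vector. Thus $W_{ij}=\langle u_i,u'_j\rangle$ with vectors of bounded norm, and Grothendieck's inequality applies.

Now expand $\Tr Y-\hTr\widehat Y$ in the block indices. It becomes a linear combination, with coefficients of total size $O(1)^j$, of sums
\[
\sum_{\text{loops of length }s}\ \prod_{t=1}^sJ_{i_{t-1}i_t}(\alpha_t,\alpha'_t)\,a_t(i_t),\qquad |a_t(i)|\le1 .
\]
Each of these has the form \eqref{eq:loops}, with $D_t(i)=a_t(i)e_{\alpha'_t}e_{\alpha_{t+1}}^T$ and $\alpha_{s+1}=\alpha_1$. So each is at most $n\ep_s$ in absolute value.

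(b) Let $u(x)=1-x/M$, $u_0=1-\lambda/M$ and $u_1=1-\delta/M$, so that $0\le u_0<u_1<1$. Let $p(x)=M^{-1}\sum_{j<2\ell}u(x)^j$. We claim that
\[
|f(x)-p(x)|\le\frac2\delta\Big(\frac{u(x)}{u_1}\Big)^{2\ell}\qquad\text{for all real }x .
\]
If $|u|\le u_1$, then $x\ge\delta$ and $f-p=u^{2\ell}/x$. If $|u|>u_1$, then $f\le1/\delta$ and $|p|\le(u/u_1)^{2\ell}M^{-1}\sum_{j\ge0}u_1^j=(u/u_1)^{2\ell}/\delta$. This proves the claim.

By (a), $\Tr u(B)^j$ and $\hTr u(\widehat B)^j$ differ by at most $O(1)^kn\max_{s\le k}\ep_s$ for $j\le2\ell$. By Lemma~\ref{lem:tree}, $\hTr u(\widehat B)^{2\ell}\le qnu_0^{2\ell}$ and $\hTr f(\widehat B)=\nu$. Applying the claim to both $B$ and $\widehat B$ gives
\[
|\Tr f(B)-\nu|\le O(n)(u_0/u_1)^{2\ell}+O(1)^kn\max_{s\le k}\ep_s\le\gamma n.\qedhere
\]
\end{proof}

In the next two proofs $\eta=e^{-c_1k/2}\le1$. It suffices to bound the errors by $O(\eta+\gamma/\eta)\,n$, which has the form stated in the theorems. We write $\lambda_1\le\dots\le\lambda_\nu$ for the eigenvalues of $B$, and $y_s=f(\lambda_s)$. By Lemma~\ref{lem:trace}(b), $|\sum_sy_s-\nu|\le\gamma n$.

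\head{Proof of Theorem \ref{thm:lower}.}
Let $b$ maximize $\Phi-\Lambda-\eta H$ over $\cP$. The Hessian along the face of $b$ is negative semidefinite, which means that
\[
B-\eta I\succeq K^{-1}\succ0 .
\]
So every $\lambda_s$ exceeds $\eta$, and $K\succeq(B-\eta I)^{-1}$. Take traces, and use \eqref{eq:K}, $1/\lambda_s\ge y_s$ and $y_s^2\ge2y_s-1$:
\[
\nu\ge\sum_s\frac1{\lambda_s-\eta}\ge\sum_s(y_s+\eta y_s^2)\ge(1+2\eta)\sum_sy_s-\eta\nu\ge(1+\eta)\nu-3\gamma n .
\]
Hence $\nu\le3\gamma n/\eta$. The product measure shows that $\Lambda(b)\ge H(b)+\frac12m^TJm$, so Lemma~\ref{lem:edge}(c) gives $\Phi(b)-\Lambda(b)\le S\nu$. Since $b$ is a maximizer and $0\le H\le n\log q$, we conclude that
\[
\Phi\le\Lambda+\eta n\log q+3S\gamma n/\eta\qquad\text{on all of }\cP .
\]
The theorem follows from \eqref{eq:gibbs}. \qed

\head{Proof of Theorem \ref{thm:main}.}
Take $S_0=\kappa_0=1/6$. Theorem~\ref{thm:lower} gives the lower bound on $\log Z$. For the upper bound, the second-order condition no longer makes $B$ positive. We first remove from $J$ the eigenvalues that lie well above the spectrum of the computation tree. This makes the Bethe functional concave, and the maximum principle applies again. We then restore these eigenvalues, which is cheap because there are few of them.

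Let $c_0=0.82$, so that $c_0>2/\sqrt6\ge\|\widehat J\|$. Let $Q=(J-c_0I)_+$ be the positive part of $J-c_0I$, and let $p$ be its rank. Then $J-Q\preceq c_0I$. For $x\ge c_0$ we have $1+(x-c_0)\le(x/c_0)^{2\ell}$. Thus \eqref{eq:loops} gives
\begin{equation}\label{eq:rank}
p+\Tr Q\le\Tr(J/c_0)^{2\ell}\le dn\Big(\frac2{c_0\sqrt6}\Big)^{2\ell}+c_0^{-2\ell}n\ep_{2\ell}\le\gamma n .
\end{equation}
Let $\Lambda_Q$ and $Z_Q(h)$ be the function $\Lambda_U$ and the partition function for $U(\sigma)=\frac12\sigma^T(J-Q)\sigma$. Put $\Phi_Q(b)=\Phi(b)-\frac12m^TQm$. We postpone the proof of the following lemma.

\begin{lemma}\label{lem:penalized}
On all of $\cP$ we have $\Lambda_Q\le\Phi_Q+\tau n$, where $\tau=\eta\log q+\gamma/\eta$.
\end{lemma}

If $p=0$, the theorem follows from \eqref{eq:gibbs}. Otherwise, for $z$ in the range of $Q$, let $h^z$ be the fields obtained by adding $\langle Q^{1/2}z,\sigma\rangle$ to $\sum_ih_i(\sigma_i)$. We have $\langle Q^{1/2}z,m\rangle-\frac12m^TQm\le\frac12|z|^2$. So Lemma~\ref{lem:penalized} and \eqref{eq:gibbs} give
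\[
\log Z_Q(h^z)\le\log\ZB(h)+\tfrac12|z|^2+\tau n .
\]
Draw $\sigma$ from the original Gibbs measure with fields $h$. Let $\xi$ be an independent standard Gaussian vector in the range of $Q$, and put $\zeta=Q^{1/2}\sigma+\xi$. The density of $\zeta$ at $z$ is
\[
(2\pi)^{-p/2}e^{-|z|^2/2}\,\frac{Z_Q(h^z)}{Z(h)}\le(2\pi)^{-p/2}e^{\tau n}\,\frac{\ZB(h)}{Z(h)} .
\]
So the differential entropy of $\zeta$ is at least $\frac p2\log2\pi+\log Z(h)-\log\ZB(h)-\tau n$.

This entropy is at most the cross-entropy against the centered Gaussian law with covariance $\frac np(I+Q)$ on the range of $Q$. Since $|\sigma|^2\le n$, we have $\E\,\zeta^T(I+Q)^{-1}\zeta\le n+p$. The cross-entropy is therefore at most
\[
\frac p2\log2\pi+\frac p2\log\frac np+\frac12\Tr Q+\frac p{2n}(n+p).
\]
Now use $p\le dn$, the inequality $p\log(n/p)\le2\sqrt{pn}\le\eta n+p/\eta$, and \eqref{eq:rank}. We get $\log Z(h)-\log\ZB(h)\le O(\eta+\gamma/\eta)\,n$, as required. \qed

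\begin{proof}[Proof of Lemma \ref{lem:penalized}]
We first show that $B_Q:=-\nabla^2\Phi_Q=B+A^TQA$ is uniformly positive. Apply $X^{-1}\succeq2I-X$ to each summand of \eqref{eq:B}, and then use Lemma~\ref{lem:edge}(b):
\begin{align*}
g^TB_Qg&\ge|g|^2-2\sum_{\{i,j\}\in E}g_i^TR_{ij}g_j+(Ag)^TQ(Ag)\\
&\ge\sum_i\Big(1-\frac{1+|m_i|}6\Big)|g_i|^2-(Ag)^T(J-Q)(Ag)\\
&\ge\sum_i\Big(1-\frac{1+|m_i|}6-c_0(1-|m_i|^2)\Big)|g_i|^2 .
\end{align*}
The last coefficient is at least $\frac56-c_0-\frac1{144c_0}>\frac1{250}$. Thus $B_Q\succeq\delta I$. Since also $B_Q\succeq B$, the $s$-th smallest eigenvalue of $B_Q$ is at least $\max(\lambda_s,\delta)=1/y_s$.

Let $b$ maximize $\Lambda_Q-\Phi_Q-\eta H$ over $\cP$, and let $K$ be the matrix \eqref{eq:K} for $\Lambda_Q$ at $b$. The second-order condition is $K^{-1}\succeq B_Q+\eta I$. The concave function $y/(1+\eta y)$ lies below its tangent at $y=1$, so
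\[
\nu=\Tr K\le\sum_s\frac{y_s}{1+\eta y_s}\le\sum_s\frac{y_s+\eta}{(1+\eta)^2}\le\frac{(1+\eta)\nu+\gamma n}{(1+\eta)^2}.
\]
Hence $\nu\le\gamma n/\eta$. Any $\mu$ with marginals $b$ satisfies $H(\mu)\le H(b)$ and
\[
\E_\mu\,\sigma^T(J-Q)\sigma\le m^T(J-Q)m+c_0\,\E_\mu|\sigma-m|^2\le m^T(J-Q)m+\nu .
\]
By Lemma~\ref{lem:edge}(c), $\Lambda_Q(b)-\Phi_Q(b)\le\nu/2\le\gamma n/\eta$. The lemma follows because $b$ is a maximizer and $0\le H\le n\log q$.
\end{proof}

\head{Extension to Marginals and Random Covers.}
Theorem~\ref{thm:main} is uniform in the fields, so it also locates the true marginals.

\begin{corollary}
Suppose that $\sup_h|\log Z(h)-\log\ZB(h)|\le s^2n$ for some $s>0$. For any $h$, the vector $\pi\in\cP$ of true marginals is within $\ell^1$-distance $2sn$ of the convex hull of
\[
\{b\in\cP:\ \Phi(b)+\langle h,b\rangle\ge\log\ZB(h)-2sn\}.
\]
\end{corollary}

\begin{proof}
Let $\|a\|_\infty\le1$, and let $b$ be a Bethe maximizer for the fields $h+sa$. Then $b$ belongs to the displayed set. By convexity of $\log Z$,
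\[
s\langle a,\pi\rangle\le\log Z(h+sa)-\log Z(h)\le s\langle a,b\rangle+2s^2n .
\]
As $a$ was arbitrary, the separation theorem gives the claim.
\end{proof}

A random $L$-cover of $G$ has $L$ copies of each vertex and an independent uniform perfect matching over each edge. It inherits the couplings and the fields. Let $Z_L$ be its partition function. Vontobel \cite{Von} proved that $\limsup_{L\to\infty}(\E Z_L)^{1/L}=\ZB$. Below the Kesten--Stigum threshold a typical cover attains this value.

\begin{corollary}
For every graph, all couplings with $\kappa<1$ and all fields, $\frac1L\log Z_L\to\log\ZB$ in probability as $L\to\infty$.
\end{corollary}

\begin{proof}
Markov's inequality gives the upper bound. The covers have the same $S$ and $\kappa$ as $G$, and the expected number of their cycles of each fixed length is bounded. Lifting a maximizer shows that their Bethe value is at least $L\log\ZB$. The lower bound now follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:examples}(a).
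\end{proof}

\head{Necessity of the Loop Condition.}
A coupling matrix $J$ also defines models with spins in $\R^d\otimes\R^p$, through the blocks $J_{ij}\otimes I_p$. For $d=1$ these include the Potts models with couplings $J$. Multiplying $J$ by $t\in(0,1]$ raises the temperature.

\begin{theorem}\label{thm:converse}
Consider a sequence of coupling matrices with fixed $d$, with $S\le1/6$ and with $\|J\|=O(1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] The sequence has negligible loops.
\item[(ii)] For every $p\ge1$, every finite spin space in the unit ball of $\R^{dp}$ and every $t\in(0,1]$, the cavity method is exact for the couplings $tJ\otimes I_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Expanding the trace over $\R^p$ gives $\ep_k(tJ\otimes I_p)\le p^k\ep_k(J)$. So (i) implies (ii) by Theorem~\ref{thm:main}.

Assume (ii). Since $\ep_1=\ep_2=0$, we may fix $k\ge3$, assume that $\ep_s\to0$ for all $s<k$, and prove that $\ep_k\to0$. Let $J'=J\otimes I_k$. Let $\X\subset\R^{dk}$ consist of $0$, the vectors $\pm e_a$, and the vectors $\pm(e_a+e_{a'})/\sqrt2$ for $a<a'$. We use the couplings $tJ'$ for small $t$. Below, $O(\cdot)$ is uniform in $n$, $t$ and $b$, and $o(n)$ is uniform in $b$ for fixed $t$.

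For a family $Y=(Y_i)$ of symmetric $dk\times dk$ matrices, put
\[
\Gamma(Y)=\sum_{\text{loops of length }k}\Tr\big(J'_{i_0i_1}Y_{i_1}\cdots J'_{i_{k-1}i_k}Y_{i_k}\big).
\]
On families with uniformly bounded entries we have
\begin{equation}\label{eq:lip}
|\Gamma(Y)-\Gamma(Y')|=O\Big(\sum_i\|Y_i-Y_i'\|\Big).
\end{equation}
To see this, change one factor at a time and rotate it to the last position. Then use \eqref{eq:loops} and the boundedness of $\|J\|$ and $\|\widehat J\|$. We write $C(b)$ for the family of covariance matrices $A_iA_i^T$.

\emph{Step 1: $\Gamma$ is the leading error in the trace identity.} Write $X=I-B=X_0+X_1$, as in Lemma~\ref{lem:trace}(a) with $M'=1$. By \eqref{eq:blocks} and the row-sum bound on the operator norm, $X_0=O(t^2)$ and $X_1=tA^TJ'A+O(t^2)$. This holds both on $G$ and on the computation trees. For small $t$ we therefore have $\|X\|,\|\widehat X\|=O(t)\le1/2$, and Lemma~\ref{lem:tree} gives
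\[
\Tr B^{-1}-\nu=\sum_{j\ge1}\big(\Tr X^j-\hTr\widehat X^j\big).
\]
The terms with $j>k$ sum to $O(t^{k+1}n)$. Expand the others into products of $X_0$ and $X_1$. By Lemma~\ref{lem:trace}(a) and the induction hypothesis, each product other than $X_1^k$ contributes $o(n)$. Hence
\begin{equation}\label{eq:leading}
\Tr B^{-1}-\nu=t^k\,\Gamma(C(b))+O(t^{k+1}n)+o(n).
\end{equation}

\emph{Step 2: exactness makes this error small.} As $B\succeq I/2$, the function $\Phi$ is concave. Legendre duality and (ii) then give $\sup_\cP|\Lambda-\Phi|=o(n)$. Fix $b^0\in\cP$, put $\eta=t^{k+1}$, and let $b^\pm$ maximize
\[
\pm(\Lambda-\Phi)(b)-\tfrac\eta2|b-b^0|^2 .
\]
Then $|b^\pm-b^0|^2=o(n)$, so $\Gamma(C(b^\pm))=\Gamma(C(b^0))+o(n)$ by \eqref{eq:lip}. In the coordinates $g$, the Hessian of $\frac12|b-b^0|^2$ lies between $0$ and $I$. The second-order conditions thus give $K^{-1}\succeq B-\eta I$ at $b^+$ and $K^{-1}\preceq B+\eta I$ at $b^-$.

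Since $\Tr K=\nu$, the left side of \eqref{eq:leading} is at least $-O(\eta n)$ at $b^+$ and at most $O(\eta n)$ at $b^-$. It follows that $|\Gamma(C(b^0))|\le O(tn)+o(n)$, uniformly in $b^0$. The left side does not depend on $t$. Letting $t\to0$ gives $\sup_b|\Gamma(C(b))|=o(n)$.

\emph{Step 3: polarization.} The covariances of the symmetric laws on $\X$ fill a full-dimensional simplex in the space of symmetric matrices. Let $C^*$ be an interior point. For a bounded family $Y$, the polynomial $s\mapsto\Gamma((C^*+sY_i)_i)$ has degree at most $k$ and is $o(n)$ on a fixed interval. So its coefficient of $s^k$, which is $\Gamma(Y)$, is $o(n)$ uniformly over bounded families.

Given $D_1,\dots,D_k$ of norm at most $1$ and $z\in\{\pm1\}^k$, take
\[
Y_i=\sum_{s=1}^kz_s\big(D_s(i)\otimes e_{s-1}e_s^T+D_s(i)^T\otimes e_se_{s-1}^T\big),
\]
with the indices of the $e_s$ read modulo $k$. The average of $z_1\cdots z_k\,\Gamma(Y)$ over $z$ is the coefficient of $z_1\cdots z_k$. In the trace over $\R^k$, this coefficient selects the $2k$ closed walks that go once around the $k$-cycle. Loops are invariant under rotation and reversal, and $J_{ji}=J_{ij}^T$. So each of these walks contributes exactly the sum \eqref{eq:loops}. Hence $\ep_k\to0$.
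\end{proof}

\head{Proof of Proposition \ref{prop:examples}.}
(a) A loop of length $k$ contains a cycle of length at most $k$. When the degrees are bounded, each cycle lies in boundedly many such loops.

(b) Here $S\le d\|J\|^2$, so $\|\widehat J\|$ is bounded too. For $k\ge2$, the Cauchy--Schwarz inequality bounds the two traces in \eqref{eq:loops} by $\|J\|^{k-2}\Tr J^2$ and $\|\widehat J\|^{k-2}\Tr J^2$.

(c) Let $\beta=\max\beta_{ij}\le1$ and $k\ge3$. Constants may depend on $k$, $d$ and the bound on $S$. By multilinearity we may restrict, up to a constant factor, to matrices $D_s(i)=a_s(i)e_{\alpha_s}e_{\alpha'_s}^T$ with $a_s\in\{\pm1\}^V$. There are $e^{O(n)}$ such choices of $D=(D_1,\dots,D_k)$. Put $F_D(J)=\Tr(JD_1\cdots JD_k)$.

Call a closed walk \emph{even} if it uses every edge an even number of times. Only even walks contribute to $\E F_D(J)$. Group the even walks of a fixed length by their pattern of repeated vertices, and sum along a spanning tree of each pattern. Their weights $\prod_s\beta_{i_{s-1}i_s}$ add up to $O(n)$. The walks that contain a cycle have an edge outside the tree, and their weights add up to $O(\beta^2n)$. Every closed walk that is not a loop is even. So the term $\hTr$ in \eqref{eq:loops} is not random, and it differs from $\E F_D(J)$ by $O(\beta^2n)$. It remains to bound $\E\max_D|F_D(J)-\E F_D(J)|$.

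Write the signs as $\operatorname{sgn}\xi_{ij}$, with independent standard Gaussians $\xi_{ij}$, and let $L\ge1$. Form $J'$ by replacing each sign with $L\xi_{ij}$ clipped to $[-1,1]$. Form $J''$ by clipping the eigenvalues of $J'$ to $[-L,L]$. The count of even walks shows that the expected traces of fixed even powers of $J$, $J'$ and $J''$ are $O(n)$. Also,
\[
\E\Tr(J-J')^2=O(n/L),\qquad\E\Tr(J'-J'')^2\le L^{-2}\,\E\Tr J'^4=O(n/L^2).
\]
H\"older's inequality for Schatten norms gives $\E\max_D|F_D(J)-F_D(J'')|=O(nL^{-1/2})$.

Clipping eigenvalues is a projection onto a convex set, so it is $1$-Lipschitz in the Frobenius norm. Thus $F_D(J'')$ is an $O(L^k\beta\sqrt n)$-Lipschitz function of $\xi$. Gaussian concentration over the $e^{O(n)}$ choices of $D$ gives $\E\max_D|F_D(J'')-\E F_D(J'')|=O(L^k\beta n)$. Altogether,
\[
\E\ep_k=O(\beta^2+L^{-1/2}+L^k\beta).
\]
Let $\beta\to0$ and then $L\to\infty$. \qed

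\section*{Acknowledgements}
Several ingredients come from earlier work. Requiring the diagonal of the linear response to match the one-site variances is the principle behind the adaptive method of Opper and Winther \cite{OW}. The link between the Bethe Hessian and non-backtracking walks is due to Watanabe and Fukumizu \cite{WF}. Koehler, Lee and Risteski \cite{KLR} split off a few large eigenvalues by a Gaussian integral in order to sample Ising models, and entropy bounds of the kind used in the proof of Theorem~\ref{thm:main} appear in \cite{Eld}. The concentration argument for Proposition~\ref{prop:examples}(c) follows Guionnet and Zeitouni \cite{GZ}.

\end{document}
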